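\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\B}{\mathbf{B}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Structure Learning on Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
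A mixed directed acyclic graph (DAG) gives each edge a fixed effect shared by all clusters and a random effect that varies between them. The supports of both are known to be recoverable as the number of clusters diverges, for a fixed number of nodes and under an irrepresentability condition. We remove that condition and determine how many clusters are needed. Suppose there are $p$ nodes and $n$ observations per cluster, nonzero squared fixed effects and nonzero random-effect variances are at least $\Delta$, and each nonzero squared fixed effect is at least $\tau$ times the variance on its edge. For bounded in-degree, parameters and marginal variances, exact recovery with probability $1-\delta$ takes on the order of
\[
\left\lceil\frac{\log(p/\delta)}{\log(1+\min\{n\Delta^2,\tau\})}\right\rceil
\]
clusters, for every $n\geq1$, and this rate is attained in polynomial time. For the union of the two graphs, we give a matching criterion for arbitrary unequal cluster sizes. When clusters are at least four times the in-degree, the constants do not depend on the in-degree and the marginal variances may be unbounded. We prove that both of these properties fail for small clusters.
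\end{abstract}

\section{Introduction}
\label{sec:intro}

Directed acyclic graphs (DAGs) describe how each variable in a system is generated from the others, and learning them from data is the central task of causal discovery. Often the data come in clusters, such as cells sampled from the same patient, and the strength of an effect changes from one cluster to the next. Anyone planning such a study must decide how many clusters to collect and how large they should be.

\citet{Thompson2026} model such data by a \emph{mixed DAG}. The observations $\X^{(i)}\in\mathbb{R}^{n_i\times p}$ in cluster $i$ satisfy
\begin{equation}
\label{eq:sem}
\X^{(i)}=\X^{(i)}\W^{(i)}+\boldsymbol{\varepsilon}^{(i)},\qquad\W^{(i)}=\B+\U^{(i)},\qquad i=1,\dots,m.
\end{equation}
The matrix $\B=(\beta_{jk})$ holds the fixed effects. The random effects in $\U^{(i)}$ are centered Gaussians with variances $\Gam=(\gamma_{jk})$. Their main statistical theorem states that a global minimizer of an $\ell_1$-penalized negative log-likelihood is consistent for $(\B,\Gam)$ and for both supports as $m\to\infty$. It keeps $p$ and the cluster size fixed, assumes a positive definite Hessian and an irrepresentability condition, and gives no rate.

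We replace this guarantee by matching finite-sample upper and lower bounds that need no irrepresentability. Let $\Delta$ be the smallest signal, let $\tau$ bound $\beta_{jk}^2/\gamma_{jk}$ from below on the fixed effects, and let $\delta$ be the error probability. We show that the union of the two graphs can be recovered if and only if
\[
\sum_{i=1}^m\log(1+n_i\Delta^2)\gtrsim\log(p/\delta).
\]
For a common cluster size $n$, the two graphs can be recovered separately if and only if
\[
m\log(1+\min\{n\Delta^2,\tau\})\gtrsim\log(p/\delta).
\]
These results cover every regime from a few large clusters to clusters of size one. Two features of \eqref{eq:sem} shape the proofs. First, the realized edge weights are not bounded away from zero, which is the source of the logarithm in the first criterion. Second, the variables are polynomials of high degree in Gaussians, so they can have very heavy tails. We assume no moment bound beyond the second, and for large clusters not even that.

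Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:mixed} fixes the model and notation. Section~\ref{sec:computation} defines the estimators. Section~\ref{sec:statistical} states the bounds, and Section~\ref{sec:final} lists what remains open. All proofs are in the appendices.

\section{Related Work}
\label{sec:related}

For homogeneous data, \citet{Peters2014} prove that Gaussian DAGs with equal noise variances are identifiable. \citet{Ghoshal2018} and \citet{Chen2019} recover the ordering sequentially from conditional variances, and \citet{Gao2022} give minimax bounds for well-conditioned models. \citet{Daskalakis2025} remove the condition number by analyzing residual sums of squares, and they prove a lower bound involving the fourth power of the smallest weight. We take the sequential scheme and the use of residual sums of squares from this line of work. Its results do not apply to \eqref{eq:sem}, where pooled observations are dependent and non-Gaussian and have unequal residual variances.

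DAGs with random edge weights appear in \citet{Li2018}, and the closest result to ours is the theorem of \citet{Thompson2026} described above. \citet{Wang2020}, \citet{Chen2021} and \citet{Chang2026} jointly estimate several DAGs with a common ordering and nonrandom weights. The support guarantee of \citet{Chen2021}, for example, requires irrepresentability and a sample size in every group that grows with $\log p$. \citet{WangHonorio2021} and \citet{Zhang2021} recover a common support from many randomly perturbed tasks, for regression and for undirected graphs, where there are no edges to orient.

With one observation per cluster, \eqref{eq:sem} is a heteroscedastic DAG. \citet{Xia2026} prove consistency for such models in growing dimension under exponential moment and restricted eigenvalue conditions. Our method for small clusters instead uses characteristic functions, as is classical in random coefficient regression \citep{Beran1994}. We know of no earlier minimax result for mixed DAGs.

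\section{Mixed DAGs}
\label{sec:mixed}

\subsection{Model}

We use the data-generating process of \citet{Thompson2026} unchanged. In \eqref{eq:sem}, the noise entries are $\N(0,1)$, the random effects are $u_{jk}^{(i)}\sim\N(0,\gamma_{jk})$, and all of these variables are independent. Write $\G(\B)$ and $\G(\Gam)$ for the directed graphs of nonzero entries. Their union $\G$ is acyclic, and $\pa(k)$ is the parent set of $k$ in $\G$. We write $x=(x_1,\dots,x_p)^\top$ for a generic observation and $\W=(w_{jk})$ for the weights of its cluster.

\subsection{Conditional Distributions}

Given $\W$, the rows of a cluster are independent centered Gaussians with precision matrix $(\Id-\W)(\Id-\W)^\top$. Let $N=N(k)$ be the set of nodes other than $k$ and its descendants. This set contains the parents of all its members. Hence, given $\W$, the vector $x_N$ has precision matrix
\begin{equation}
\label{eq:precision}
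\boldsymbol{\Omega}=(\Id-\W_{NN})(\Id-\W_{NN})^\top.
\end{equation}
Column $k$ of $\W$ and the noise at node $k$ are independent of $\W_{NN}$ and of the data on $N$.

For a node set $S$, let $\Hm_S$ be the orthogonal projection onto the columns $\X_S$ of a data matrix. We use the following standard fact. If a matrix has $h>|S|$ independent centered Gaussian rows with a common covariance, and $\mathbf{y}$ is a fixed linear combination of its columns, then
\begin{equation}
\label{eq:rss}
\|(\Id-\Hm_S)\mathbf{y}\|^2\sim\Var(y\mid x_S)\,\chi^2_{h-|S|}.
\end{equation}

\section{Computation}
\label{sec:computation}

\subsection{Layer Algorithm}

Let $d\geq1$ bound the in-degree, and put $L:=\log(p/\delta)$. Algorithm~\ref{alg:layers} builds the graph from the sources downward. It calls a routine that, given a set $A$ and a node $k\notin A$, either rejects $k$ or returns a subset of $A$. The routine is \emph{correct} at $(A,k)$ if it returns $\pa(k)$ when $\pa(k)\subseteq A$ and rejects otherwise.

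\begin{algorithm}[ht]
\caption{Layer algorithm}
\label{alg:layers}
\begin{algorithmic}
\STATE Set $A\gets\emptyset$
\REPEAT
\STATE Call the routine at $(A,k)$ for every $k\notin A$
\STATE Add the nodes that were not rejected to $A$, with the returned sets as their parents
\UNTIL{no node is added}
\STATE \textbf{Output:} The resulting graph $\hat{\G}$
\end{algorithmic}
\end{algorithm}

\subsection{Large Clusters}
\label{sec:large}

Suppose all $n_i\geq4d$. Let $\sigma$ be the largest number in $(0,1]$ with $\sum_i\min\{n_i\sigma^2,1\}\leq L$. We give cluster $i$ the weight
\begin{equation}
\label{eq:weights}
s_i:=\tfrac18\min\{\sigma,n_i^{-1/2}\},\qquad\text{so that}\qquad\sum_{i=1}^ms_i^2n_i\leq L/64.
\end{equation}
Take two disjoint halves of $h_i:=\lfloor n_i/2\rfloor$ rows from each cluster. Using only half $a\in\{1,2\}$, define the score
\[
R_a(k,S):=\sum_{i=1}^ms_i\left\{\|(\Id-\Hm_S^{(i)})\mathbf{x}_k^{(i)}\|^2-(h_i-|S|)\right\}.
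\]
The routine selects
\[
\hat{S}\in\underset{S\subseteq A,\,|S|\leq d}{\arg\min}\;R_1(k,S)+8L|S|.
\]
It returns $\hat{S}$ if $R_2(k,\hat{S})\leq8L$ and rejects otherwise.

When $n_i\equiv n$ and $m\geq2$, we also classify each selected edge $j\to k$. Let $P$ be the selected parent set of $k$. Let $z_i$ be the coefficient of $j$ in the least squares regression of $k$ on $P$, using all rows of cluster $i$, and let $\psi_i:=[(\X_P^{(i)\top}\X_P^{(i)})^{-1}]_{jj}$. Put $m':=\lfloor m/2\rfloor$, and write $s$ for the common weight. We declare a \emph{random effect} if
\begin{equation}
\label{eq:randomtest}
s\sum_{l=1}^{m'}\left\{\frac{(z_{2l}-z_{2l-1})^2}{\psi_{2l}+\psi_{2l-1}}-1\right\}>8L.
\end{equation}
This is a paired form of the heterogeneity test of \citet{Cochran1954}. We declare a \emph{fixed effect} in either of two cases:
\begin{itemize}
\item $m\geq1024L$ and $|\sum_i\sign(z_i)|>4\sqrt{mL}$; or
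\item $m<1024L$ and more than half of the $m'$ pairs satisfy $|z_{2l}-z_{2l-1}|\leq\rho|z_{2l-1}|$, where $\rho:=\frac14e^{-14L/m'}$.
\end{itemize}
Besides the data, the only inputs are $d$ and $\delta$.

\subsection{Small Clusters}
\label{sec:small}

A cluster with no more rows than a node has parents leaves no residuals. Our second routine therefore uses only the first row of each cluster. If $S\supseteq\pa(k)$, then $x_k$ given $x_S$ is Gaussian with mean $\sum_{j\in S}\beta_{jk}x_j$ and variance $1+\sum_{j\in S}\gamma_{jk}x_j^2$. A missing parent inflates the spread at $x_S=0$. \citet{Thompson2026} also condition on zero to prove identifiability, and the routine makes that idea quantitative.

Let $K$ be the parameter bound of Section~\ref{sec:assumptions}. The constants $r_0,r_1\in(0,1]$ and $C_1,C_2$ below depend only on $(K,d)$ and are fixed in Appendix~\ref{app:small}. For $k\notin S$, $|S|\leq d$ and $j\in S$, define the boxes
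\[
\mathcal{R}_0:=[-r_0,r_0]^S,\qquad\mathcal{R}_j:=\{x_S:\tfrac12\leq x_j\leq1,\ |x_l|\leq r_1\text{ for }l\neq j\}.
\]
For $b\in[-\sqrt{K},\sqrt{K}]^S$, $g\in[0,K]^S$ and $j\in S\cup\{0\}$, let $\hat{D}_j(b,g)$ be the average over the $m$ rows of
\begin{equation}
\label{eq:summand}
1(x_S\in\mathcal{R}_j)\left[\exp\Big\{\tfrac12\Big(1+\sum_{l\in S}g_lx_l^2\Big)\Big\}\cos(x_k-b^\top x_S)-1\right].
\end{equation}
For $S=\emptyset$, the indicator is one. Restrict $b$ and $g$ to grids of spacing at most $m^{-1/2}$, and put $\omega:=C_1\sqrt{L/m}$. A grid point $(b,g)$ is a \emph{fit} for $(k,S)$ if
\[
\hat{D}_0(b,g)\geq-\omega\qquad\text{and}\qquad\hat{D}_j(b',g)\leq\omega\quad\text{for all $j\in S$ and all grid points $b'$}.
\]
The routine returns a smallest $S\subseteq A$ that has a fit, and rejects if there is none. Any such fit estimates the parameters of node $k$. We declare a fixed effect on $j\to k$ if $b_j^2>C_2\omega$, and a random effect if $g_j>C_2\omega$.

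\subsection{Computational Complexity}

Algorithm~\ref{alg:layers} makes at most $p^2$ calls, and each call examines at most $p^d$ sets. Examining one set takes $O(d^2\sum_in_i)$ operations for large clusters and $(Km)^{O(d)}$ operations for small clusters. Both estimators therefore run in polynomial time for fixed $d$.

\section{Statistical Properties}
\label{sec:statistical}

\subsection{Setup}

Throughout, $p\geq2$, $0<\delta\leq1/20$, $0<\Delta\leq1$, $\tau>0$ and $K\geq4$. We consider two targets: the union graph $\G$, and the pair $(\G(\B),\G(\Gam))$. An estimator \emph{recovers} a target over a class of models if it outputs that target with probability at least $1-\delta$ under every model in the class. Define
\[
\mathcal{I}:=\sum_{i=1}^m\log(1+n_i\Delta^2),\qquad\mathcal{J}:=m\log(1+\min\{n\Delta^2,\tau\}),
\]
where $\mathcal{J}$ is used only when $n_i\equiv n$. In that case $\mathcal{J}\leq\mathcal{I}$.

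\subsection{Assumptions}
\label{sec:assumptions}

\begin{assumption}
\label{asmp:graph}
The DAG $\G$ has in-degree at most $d$, and $\beta_{jk}^2+\gamma_{jk}\geq\Delta$ on each of its edges. Moreover, $\|\B\|_{\mathrm{op}}^2\leq K$, and every row sum and column sum of $\Gam$ is at most $K$.
\end{assumption}
Assumption~\ref{asmp:graph} allows purely fixed and purely random edges. It also allows variances and condition numbers that grow exponentially in $p$, as on a path with all weights equal to two.

\begin{assumption}
\label{asmp:variance}
Every node satisfies $\Var(x_k)\leq K$.
\end{assumption}
The variance here averages over the random effects. We need this bound only for small clusters.

\begin{assumption}
\label{asmp:effects}
If $\beta_{jk}\neq0$, then $\beta_{jk}^2\geq\max\{\Delta,\tau\gamma_{jk}\}$. If $\gamma_{jk}\neq0$, then $\gamma_{jk}\geq\Delta$.
\end{assumption}
Assumption~\ref{asmp:effects} is needed only to separate the two graphs. Every mixed DAG satisfies all three assumptions for some $(d,\Delta,\tau,K)$, so they measure difficulty without excluding any model.

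\subsection{Results}

Our main theorem gives the upper bounds.

\begin{theorem}
\label{thm:upper}
There are constants $C_K$ and $C_{K,d}$, depending only on their subscripts, with the following property. Consider the models satisfying Assumption~\ref{asmp:graph} in either of two settings:
\begin{itemize}
\item[(i)] all $n_i\geq4d$, and $C:=C_K$; or
\item[(ii)] the $n_i\geq1$ are arbitrary, Assumption~\ref{asmp:variance} holds, and $C:=C_{K,d}$.
\end{itemize}
If $\mathcal{I}\geq C\log(p/\delta)$, then Algorithm~\ref{alg:layers} recovers $\G$. If $n_i\equiv n$, $m\geq2$, Assumption~\ref{asmp:effects} holds and $\mathcal{J}\geq C\log(p/\delta)$, then the algorithm and its edge classification recover $(\G(\B),\G(\Gam))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:large} for setting (i) and Appendix~\ref{app:small} for setting (ii).
\end{proof}

Setting (i) uses the routine of Section~\ref{sec:large}. Setting (ii) applies that routine to the clusters with $n_i\geq4d$ if they contribute at least half of $\mathcal{I}$, and otherwise uses the routine of Section~\ref{sec:small}. The next theorem shows that both conditions are necessary up to constants.

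\begin{theorem}
\label{thm:lower}
If some estimator recovers $\G$ over the models satisfying Assumptions~\ref{asmp:graph} and \ref{asmp:variance}, then $\mathcal{I}\geq\frac1{10}\log(p/\delta)$. If $n_i\equiv n$, $\Delta\leq\tau\leq1/\Delta$, and some estimator recovers $(\G(\B),\G(\Gam))$ over the models satisfying Assumptions~\ref{asmp:graph}--\ref{asmp:effects}, then $\mathcal{J}\geq\frac1{10}\log(p/\delta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Up to the factor $K$, the range of $\tau$ covers every possible ratio $\beta_{jk}^2/\gamma_{jk}$ on an edge with both effects. Together, the theorems show that the least number of clusters allowing recovery of both graphs is
\begin{equation}
\label{eq:rate}
m^\star\asymp\left\lceil\frac{\log(p/\delta)}{\log(1+\min\{n\Delta^2,\tau\})}\right\rceil.
\end{equation}
The constants depend only on $K$ when $n\geq4d$, and only on $(K,d)$ otherwise. While $n\Delta^2\leq\min\{1,\tau\}$, the requirement is on the total sample size $mn$. Once $n\Delta^2$ exceeds one, further rows help at most logarithmically. Once it exceeds $\tau$, they no longer change the rate. The union graph has no such floor and can be recovered from one sufficiently large cluster.

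Both conclusions of the consistency theorem of \citet{Thompson2026} are now available for every mixed DAG.

\begin{corollary}
\label{cor:consistency}
Fix $p$. There is a sequence of estimators $(\hat{\B},\hat{\Gam})$ such that, for every $(\B,\Gam)$ with acyclic union graph and any cluster sizes, as $m\to\infty$,
\[
(\hat{\B},\hat{\Gam})\overset{p}{\to}(\B,\Gam)\qquad\text{and}\qquad\Pr\{\G(\hat{\B})=\G(\B),\ \G(\hat{\Gam})=\G(\Gam)\}\to1.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:consistency}.
\end{proof}

Irrepresentability, by contrast, excludes simple models. Take sources $x_1,x_2$, set $x_3=\frac23(x_1+x_2)+\varepsilon_3$ and $x_4=x_1+x_2+\varepsilon_4$, and add a disjoint random edge. At the absent edge $3\to4$, the quantity that the condition requires to be below one equals $4/3$.

Finally, the distinction between the two settings of Theorem~\ref{thm:upper} cannot be removed.

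\begin{proposition}
\label{prop:small}
Let $n_i\equiv n$ and $2\leq d\leq p-1$.
\begin{itemize}
\item[(a)] If $d\Delta\leq1/20$, then recovering $\G$ under Assumptions~\ref{asmp:graph} and \ref{asmp:variance} requires
\[
m\geq\frac{d-1}{16n(n+1)\Delta^2}\log\frac{\lfloor p/(d+1)\rfloor}{8\delta}.
\]
\item[(b)] If $n=1$, then recovering $\G$ under Assumption~\ref{asmp:graph} alone requires $m\geq2^{p-3}$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

For $n\leq d\leq\sqrt{p}$, the bound in (a) exceeds $L/\log(1+n\Delta^2)$ by a factor of order $d/n$. Thus a rate free of $d$ requires clusters of size at least of order $d$. The reason is that, within a small cluster, many weak random slopes imitate the noise of a missing parent.

\section{Final Remarks}
\label{sec:final}

We have found the minimax number of clusters for learning a mixed DAG of bounded in-degree at every cluster size, and for growing in-degree when $n\geq4d$. Several questions remain. For $n<4d$, our upper bound depends on $d$ far more strongly than the lower bound in Proposition~\ref{prop:small}, and we have not determined the right dependence. The sharp criterion for separating the two graphs assumes equal cluster sizes, and all results assume unit noise variances. Our estimators search over parent sets and use conservative constants, and we make no claim about the $\ell_1$ estimator itself. It would be useful to know whether a first-order method can attain \eqref{eq:rate}.

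\appendix

\section{Proof of Theorem~\ref{thm:upper}: Large Clusters}
\label{app:large}

We repeatedly use $\log(1+ax)\geq a\log(1+x)$ for $a\in[0,1]$ and $x\geq0$. We also use that a Gaussian density at distance $r$ from its mean is at most $1/(r\sqrt{2\pi e})\leq1/(4r)$, whatever its variance.

Let $0\leq s\leq1/4$ and $v\geq0$. For $Q\sim\chi_\nu^2$ and a noncentral $Q'\sim\chi_\nu^2(\Lambda)$, the chi-squared moment generating functions give
\begin{align}
\E e^{s(Q-\nu)}&\leq e^{2s^2\nu},\label{eq:mgf1}\\
\E e^{-s(Q'-\nu)}&\leq e^{s^2\nu-s\Lambda/2},\label{eq:mgf2}\\
\E e^{-s\{(1+v)Q-\nu\}}&\leq e^{s^2\nu}(1+sv)^{-\nu/2}.\label{eq:mgf3}
\end{align}
These follow from $-\log(1-2s)\leq2s+4s^2$, $\log(1+2s)\geq2s-2s^2$ and $1+2s(1+v)\geq(1+2s)(1+sv)$.

We need two lemmas. The first bounds the lower tail of the signal left by $t$ omitted parents. Its exponent is linear in $t$, which is what removes $d$ from the constants.

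\begin{lemma}
\label{lem:signal}
Under Assumption~\ref{asmp:graph}, let $T\subseteq\pa(k)$ have size $t\geq1$, and define
\[
v_T:=\Var\Big(\sum_{j\in T}w_{jk}x_j\;\Big|\;x_{N\setminus T},\W\Big).
\]
There is a $c>0$ depending only on $K$ such that $\E e^{-\lambda\min\{v_T,1\}}\leq(1+\lambda\Delta)^{-ct}$ for all $\lambda\geq0$.
\end{lemma}

\begin{proof}
Write $w:=(w_{jk})_{j\in T}$. Let $a$ be its sign vector, extended by zeros to $N$, and put $Y:=\|\U_{NN}^\top a\|^2$. By \eqref{eq:precision}, the Cauchy--Schwarz inequality and $\|\Id-\B_{NN}\|_{\mathrm{op}}^2\leq4K$,
\begin{equation}
\label{eq:vbound}
v_T=w^\top(\boldsymbol{\Omega}_{TT})^{-1}w\geq\frac{\|w\|_1^2}{a^\top\boldsymbol{\Omega}a}\geq\frac{\|w\|_1^2}{8Kt+2Y}.
\end{equation}

For the numerator, we claim that $\Pr(|w_{jk}|\leq u\sqrt{\Delta})\leq3u$ for all $u>0$. If $\gamma_{jk}\geq\Delta/2$, the density of $w_{jk}$ is at most $(\pi\Delta)^{-1/2}$. Otherwise $\beta_{jk}^2>\Delta/2$. For $u\leq1/3$, the interval then lies at distance at least $|\beta_{jk}|/2$ from the mean, so it has probability at most $u\sqrt{\Delta}/|\beta_{jk}|$. This proves the claim. Integrating it gives $\E\exp\{-|w_{jk}|/(u\sqrt{\Delta})\}\leq3u$. By independence and Markov's inequality,
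\[
\Pr(\|w\|_1\leq ut\sqrt{\Delta})\leq(3eu)^t.
\]

For the denominator, condition on $w$. The coordinates of $\U_{NN}^\top a$ are independent centered Gaussians. Their variances $\kappa_l=\sum_{j\in T}\gamma_{jl}$ are at most $K$ and sum to at most $Kt$. Hence
\[
\E e^{Y/(4K)}=\prod_{l\in N}\{1-\kappa_l/(2K)\}^{-1/2}\leq e^{t/2},\qquad\Pr(Y\geq Kt/u)\leq\{e^{1/2-1/(4u)}\}^t\leq(7u)^t.
\]
Inserting both bounds in \eqref{eq:vbound} gives $\Pr\{v_T\leq u^3t\Delta/(10K)\}\leq(16u)^t$, which is trivial for $u>1$. Assumption~\ref{asmp:graph} implies $t\Delta\leq2K$. Therefore
\[
\Pr\left(\frac{\min\{v_T,1\}}{t\Delta}\leq u\right)\leq F(u)^t,\qquad F(u):=\min\{1,16(10Ku)^{1/3}\},
\]
because truncation at one matters only for $u\geq1/(2K)$, where $F(u)=1$.

Let $V$ have distribution function $F$. The ratio above stochastically dominates the maximum of $t$ independent copies of $V$, and hence their average. Thus $\E e^{-\lambda\min\{v_T,1\}}\leq(\E e^{-\lambda\Delta V})^t$. The function $y\mapsto-\log\E e^{-yV}/\log(1+y)$ is continuous and positive on $(0,\infty)$. It tends to $\E V>0$ at zero and to $1/3$ at infinity. Its infimum is the required $c$.
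\end{proof}

The second lemma shows that the weights \eqref{eq:weights} retain enough signal, although they do not depend on $\Delta$.

\begin{lemma}
\label{lem:weights}
If $\mathcal{I}\geq M^2L$ with $M>1$, then $\sum_i\log(1+s_in_i\Delta)\geq\frac1{16}L\log(1+M)$.
\end{lemma}

\begin{proof}
Put $\alpha_i:=\min\{n_i\sigma^2,1\}$ and $y_i:=n_i\Delta^2$. Since $8s_in_i\Delta=\sqrt{\alpha_iy_i}$, it suffices to show $\sum_i\log(1+\sqrt{\alpha_iy_i})\geq\frac12L\log(1+M)$.

If $\Delta\geq M\sigma$, then $\sigma<1$, so $\sum_i\alpha_i=L$ by continuity. Also $\sqrt{\alpha_iy_i}\geq M\alpha_i$, and the sum is at least $\sum_i\alpha_i\log(1+M)$.

If $\Delta<M\sigma$, then $\alpha_i\geq\min\{y_i,1\}/M^2$. Hence
\[
\log(1+\sqrt{\alpha_iy_i})\geq\frac1M\log(1+\min\{y_i,\sqrt{y_i}\})\geq\frac1{2M}\log(1+y_i),
\]
and the sum is at least $ML/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in setting (i)]
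Let $v_T^{(i)}$ be the value of $v_T$ in cluster $i$. Since $\log(1+s_iv)\geq s_i\min\{v,1\}/2$, Lemmas~\ref{lem:signal} and \ref{lem:weights} give, for $C_K$ large enough,
\begin{equation}
\label{eq:key}
\E\prod_{i=1}^m(1+s_iv_T^{(i)})^{-n_i/10}\leq\exp\Big\{-\frac{ct}{20}\sum_{i=1}^m\log(1+s_in_i\Delta)\Big\}\leq e^{-40tL}.
\end{equation}
Note that $h_i\geq2d$, and that $h_i-|S|\geq n_i/5$ whenever $|S|\leq d$.

Define the true layers by $A_0:=\emptyset$ and $A_{r+1}:=\{k:\pa(k)\subseteq A_r\}$. By induction, $\hat{\G}=\G$ if the routine is correct at every $(A_r,k)$ with $k\notin A_r$. There are at most $p^2$ such pairs, and they are nonrandom. Fix one, call it $(A,k)$, and write $P:=\pa(k)$. Then $A\subseteq N$.

\paragraph{Part 1: Selection.}
Suppose $P\subseteq A$, and let $S\neq P$ be a candidate set. Put $T:=P\setminus S$, $t:=|T|$ and $f:=|S\setminus P|$. On the first half of cluster $i$, define
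\[
Q_i':=\|(\Hm^{(i)}_{S\cup P}-\Hm^{(i)}_S)\mathbf{x}^{(i)}_k\|^2,\qquad Q_i:=\|(\Hm^{(i)}_{S\cup P}-\Hm^{(i)}_P)\mathbf{x}^{(i)}_k\|^2.
\]
Then
\[
R_1(k,S)-R_1(k,P)=\sum_is_i(Q_i'-t)-\sum_is_i(Q_i-f).
\]
The columns in $S\cup P$ are almost surely linearly independent. Given the edge weights and the data on $N$, we therefore have $Q_i\sim\chi_f^2$ and $Q_i'\sim\chi_t^2(\Lambda_i)$, where
\[
\Lambda_i=\Big\|(\Id-\Hm_S^{(i)})\sum_{j\in T}w_{jk}^{(i)}\mathbf{x}_j^{(i)}\Big\|^2.
\]
Suppose $t\geq1$. Given the edge weights alone, \eqref{eq:rss} shows that $\Lambda_i$ is a multiple of a $\chi^2_{h_i-|S|}$ variable. The multiplier is at least $v_T^{(i)}$ because $S\subseteq N\setminus T$. Hence $\E(e^{-s_i\Lambda_i}\mid\W^{(i)})\leq(1+s_iv_T^{(i)})^{-n_i/10}$.

Apply \eqref{eq:mgf1} and \eqref{eq:mgf2} at $2s_i$, and use \eqref{eq:weights} and \eqref{eq:key}. This gives
\[
\E e^{-2\sum_is_i(Q_i'-t)}\leq e^{tL/16-40tL},\qquad\E e^{2\sum_is_i(Q_i-f)}\leq e^{fL/8},
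\]
where the first bound is trivial if $t=0$. By the Markov and Cauchy--Schwarz inequalities,
\[
\Pr\{R_1(k,S)+8L|S|\leq R_1(k,P)+8L|P|\}\leq e^{8L(t-f)+tL/32-20tL+fL/16}\leq e^{-7(t+f)L}.
\]
At most $p^l\leq e^{lL}$ sets have $t+f=l$. Summing over $l\geq1$ gives $\Pr(\hat{S}\neq P)\leq2e^{-6L}$.

\paragraph{Part 2: Validation.}
Condition on all edge weights and all first halves, which fixes $\hat{S}$. By \eqref{eq:rss}, the residual sums of squares in $R_2(k,\hat{S})$ are independent with laws $(1+v_i)\chi^2_{h_i-|\hat{S}|}$, where $1+v_i=\Var(x_k\mid x_{\hat{S}},\W^{(i)})$.

If $\hat{S}=P$, then every $v_i=0$. By \eqref{eq:mgf1}, the conditional probability of rejection is at most $e^{-8L+L/32}\leq e^{-7L}$.

If $k$ has a parent $j\notin A$, then $\hat{S}\subseteq N\setminus\{j\}$. So $v_i\geq v_{\{j\}}^{(i)}$, whichever set was selected. By \eqref{eq:mgf3} and \eqref{eq:key},
\[
\Pr\{R_2(k,\hat{S})\leq8L\}\leq e^{8L+L/64-40L}\leq e^{-7L}.
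\]
A union bound now gives $\Pr(\hat{\G}\neq\G)\leq3p^2e^{-6L}\leq\delta/2$. This proves the first claim.

\paragraph{Part 3: Random effects.}
Now assume the hypotheses of the second claim. Since $\mathcal{J}\leq\mathcal{I}$, Parts 1 and 2 apply. It suffices to analyze the tests computed from the true parent sets.

Fix an edge $j\to k$ with parameters $(\beta,\gamma)$, and put $P:=\pa(k)$. Given the data on $P$, the $z_i$ are independent with laws $\N(\beta,\gamma+\psi_i)$. Given $\W^{(i)}$, the variable $1/\psi_i$ has law $\Var(x_j\mid x_{P\setminus\{j\}},\W^{(i)})\chi^2_{n-|P|+1}$. This conditional variance is at least the reciprocal of the $j$th diagonal entry of the full precision matrix. Therefore
\begin{equation}
\label{eq:psi}
\E\psi_i\leq\frac{\E(1+\sum_lw_{jl}^2)}{n-|P|-1}\leq\frac{1+2K}{n/2}\leq\frac{6K}{n}.
\end{equation}

Put $\bar\psi_l:=\psi_{2l}+\psi_{2l-1}$. Conditionally, the ratios in \eqref{eq:randomtest} are independent with laws $(1+2\gamma/\bar\psi_l)\chi_1^2$. If $\gamma=0$, then \eqref{eq:mgf1} bounds the error probability by $e^{-7L}$. If $\gamma\geq\Delta$, we use \eqref{eq:mgf3}. The map $y\mapsto(1+2s\Delta/y)^{-1/2}$ is increasing and concave, and $m'\geq m/3$. By Jensen's inequality and \eqref{eq:psi}, the error probability is at most
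\[
e^{8L+L/64}\left(1+\frac{sn\Delta}{6K}\right)^{-m/6}.
\]
By Lemma~\ref{lem:weights}, this is at most $e^{-7L}$ for $C_K$ large enough.

\paragraph{Part 4: Fixed effects.}
When $\beta\neq0$, put $\theta:=\beta^2/(\gamma+6K/n)$. Assumption~\ref{asmp:effects} gives $\theta\geq\min\{n\Delta^2,\tau\}/(7K)$. So, for $C_K$ large enough,
\begin{equation}
\label{eq:theta}
m\log(1+\theta)\geq10^4L.
\end{equation}

First let $m\geq1024L$. If $\beta=0$, the signs are independent and symmetric, and Hoeffding's inequality bounds the error probability by $2e^{-8L}\leq e^{-7L}$. If $\beta\neq0$, then \eqref{eq:psi} gives $\gamma+\psi_i\leq2\beta^2/\theta$ with probability at least $1/2$. With $\Phi$ the standard normal distribution function,
\[
\E\sign(\beta z_i)\geq\tfrac12\{2\Phi(\sqrt{\theta/2})-1\}\geq\tfrac14\min\{\sqrt{\theta},1\}\geq8\sqrt{L/m},
\]
where the last step uses \eqref{eq:theta}. Hoeffding's inequality bounds the error probability by $e^{-8L}$.

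Now let $m<1024L$. We show that each pair gives the wrong indication with probability at most $\rho$. If $\beta=0$, condition on $z_{2l-1}$ and $\psi_{2l}$. The relevant interval for $z_{2l}$ has length $2\rho|z_{2l-1}|$ and lies at distance at least $|z_{2l-1}|/2$ from zero. Its probability is therefore at most $\rho$.

If $\beta\neq0$, the pair satisfies the inequality whenever both estimates are within $\rho|\beta|/3$ of $\beta$. By Chebyshev's inequality, this fails with probability at most $18/(\theta\rho^2)$. That is at most $\rho$, because \eqref{eq:theta} and $L/m>1/1024$ imply
\[
\theta\geq e^{10^4L/m}-1\geq1152\,e^{126L/m}\geq18/\rho^3.
\]
The pairs are independent, so at least half are wrong with probability at most $2^{m'}\rho^{m'/2}=e^{-7L}$.

Over all edges, the classification errs with probability at most $2p^2e^{-7L}\leq\delta/2$. This proves the second claim.
\end{proof}

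\section{Proof of Theorem~\ref{thm:upper}: Arbitrary Clusters}
\label{app:small}

Let $D_j(b,g)$ be the expectation of \eqref{eq:summand}. For $S\subseteq N$ with $|S|\leq d$, write $\beta_S:=(\beta_{jk})_{j\in S}$ and $\gamma_S:=(\gamma_{jk})_{j\in S}$, and put
\[
T:=\pa(k)\setminus S,\qquad\eta:=\sum_{j\in T}(\beta_{jk}^2+\gamma_{jk}),\qquad\zeta:=\sum_{j\in T}w_{jk}x_j.
\]
Given $(x_S,\zeta)$, the variable $x_k$ is Gaussian with mean $\beta_S^\top x_S+\zeta$ and variance $1+\sum_{j\in S}\gamma_{jk}x_j^2$. Its characteristic function gives
\begin{equation}
\label{eq:D}
D_j(b,g)=\E\left[1(x_S\in\mathcal{R}_j)(e^y\cos\xi-1)\right],
\end{equation}
where
\[
y:=\tfrac12\sum_{l\in S}(g_l-\gamma_{lk})x_l^2,\qquad\xi:=\zeta+(\beta_S-b)^\top x_S.
\]
The next lemma shows that no choice of $(b,g)$ can hide a missing parent.

\begin{lemma}
\label{lem:separation}
Under Assumptions~\ref{asmp:graph} and \ref{asmp:variance}, there are $r_0,r_1\in(0,1]$ and $C_2$, depending only on $(K,d)$, with the following property for every $\omega>0$. Suppose $D_0(b,g)\geq-2\omega$ and $D_j(\beta_S,g)\leq2\omega$ for all $j\in S$. Then
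\[
\eta+\|g-\gamma_S\|_\infty\leq C_2\omega.
\]
If $T=\emptyset$, then also $\|b-\beta_S\|^2\leq C_2\omega$.
\end{lemma}

\begin{proof}
The positive constants $c$, $C$, $c_3$, $C_3$, $c_4$ below depend only on $(K,d)$, and not on $r_0$ or $r_1$. Put $\ell:=|S|$. Let $\phi_+$ and $\phi_-$ be the largest positive part and the largest negative part among the entries of $g-\gamma_S$. Both are zero if $S=\emptyset$. On every box, $|y|\leq dK$.

\emph{Step 1: Density bounds.} Given $\W$, the covariance matrix of any set of nodes has determinant at least one. Indeed, in a topological order, each variable has conditional variance at least one given its predecessors. So the density of $x_S$ is at most one.

Let $\mathcal{E}$ be the event that the covariance of $x_{S\cup T}$ given $\W$ has trace at most $4dK$. Markov's inequality gives $\Pr(\mathcal{E})\geq1/2$. On $\mathcal{E}$, the eigenvalues of this matrix lie in $[(4dK)^{-2d},4dK]$. Thus the conditional density of $x_S$ is at least $c$ on $[-1,1]^S$ when $\mathcal{E}$ holds, and its unconditional density is at least $c/2$ there.

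\emph{Step 2: The signal at the origin.} Write $w:=(w_{jk})_{j\in T}$. Given $(x_S,\W)$, the variable $\xi$ is Gaussian. On $\mathcal{E}$, its variance is at least $c\|w\|^2$, so the conditional mean of $1-\cos\xi$ is at least $1-e^{-c\|w\|^2/2}$. The event $\mathcal{E}$ depends only on $\W_{NN}$ and is independent of $w$. Also $\E\|w\|^2=\eta\leq2K$ and $\E\|w\|^4\leq3\eta^2$. The Paley--Zygmund inequality gives $\Pr(\|w\|^2\geq\eta/2)\geq1/12$. Therefore
\begin{equation}
\label{eq:origin}
Z:=\E\left[1(x_S\in\mathcal{R}_0)e^y(1-\cos\xi)\right]\geq c_4r_0^\ell\eta.
\end{equation}

\emph{Step 3: The outer boxes.} Assumption~\ref{asmp:variance} gives $\E\zeta^2\leq dK\eta$. If $\phi_+>0$, let $j$ attain it. On $\mathcal{R}_j$,
\[
e^y\cos\zeta-1\geq y-\tfrac12e^{dK}\zeta^2\geq\tfrac18\phi_+-\tfrac12dr_1^2\phi_--\tfrac12e^{dK}\zeta^2.
\]
Since $\Pr(x_S\in\mathcal{R}_j)\geq cr_1^d$, the hypothesis on $D_j(\beta_S,g)$ yields
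\begin{equation}
\label{eq:outer}
\phi_+\leq4dr_1^2\phi_-+Cr_1^{-d}(\omega+\eta).
\end{equation}
This bound is trivial if $\phi_+=0$.

\emph{Step 4: The central box.} On $\mathcal{R}_0$, we have $e^y-1=\vartheta y$ with $e^{-dK}\leq\vartheta\leq e^{dK}$. If $S\neq\emptyset$ and $j$ attains $\phi_-$, then
\[
e^y-1\leq\tfrac12\left(e^{dK}dr_0^2\phi_+-e^{-dK}\phi_-x_j^2\right).
\]
Integrate this bound using Step 1. By \eqref{eq:D} and the hypothesis on $D_0(b,g)$,
\begin{equation}
\label{eq:central}
Z\leq2\omega+r_0^{\ell+2}(C_3\phi_+-c_3\phi_-).
\end{equation}
For $S=\emptyset$, the same bound holds because $y=0$.

Fix $r_1$ so that $4dr_1^2(C_3+1)\leq c_3/2$. Write $C_3\phi_+=(C_3+1)\phi_+-\phi_+$ in \eqref{eq:central} and apply \eqref{eq:outer}. For a constant $C_4$ depending on $(K,d)$ and not on $r_0$,
\begin{equation}
\label{eq:combined}
Z+r_0^{\ell+2}\left(\phi_++\tfrac12c_3\phi_-\right)\leq2\omega+C_4r_0^{\ell+2}(\omega+\eta).
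\end{equation}
Now fix $r_0$ so that $C_4r_0^2\leq c_4/2$ and $2d\sqrt{K}r_0\leq1$. By \eqref{eq:origin}, the term in $\eta$ on the right of \eqref{eq:combined} is at most $Z/2$. Hence $Z$, $\phi_+$, $\phi_-$ and $\eta$ are all bounded by a multiple of $\omega$ that depends only on $(K,d)$.

Finally, if $T=\emptyset$, then $\xi=(\beta_S-b)^\top x_S$ and $|\xi|\leq1$ on $\mathcal{R}_0$. There $1-\cos\xi\geq\xi^2/4$, so Step 1 gives $Z\geq cr_0^{\ell+2}\|b-\beta_S\|^2$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} in setting (ii)]
If the clusters with $n_i\geq4d$ contribute at least half of $\mathcal{I}$, apply setting (i) to them, taking $C_{K,d}\geq2C_K$. Otherwise $4dm\Delta^2\geq\mathcal{I}/2$, so
\begin{equation}
\label{eq:msmall}
m\Delta^2\geq C_{K,d}L/(8d).
\end{equation}
It remains to analyze the routine of Section~\ref{sec:small} under \eqref{eq:msmall}.

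\paragraph{Part 1: Uniform convergence.}
The first rows of the clusters are iid. The function \eqref{eq:summand} is bounded and Lipschitz in $(b,g)$, with constants depending only on $(K,d)$, and $(b,g)$ ranges over a box of dimension at most $2d$. Symmetrization and Dudley's entropy integral bound $\E\sup_{b,g}|\hat{D}_j-D_j|$ by a constant multiple of $m^{-1/2}$. The bounded differences inequality then gives
\[
\Pr\Big\{\sup_{b,g}|\hat{D}_j(b,g)-D_j(b,g)|>C(1+\sqrt{u})/\sqrt{m}\Big\}\leq e^{-u}\qquad(u>0),
\]
with $C$ depending only on $(K,d)$ \citep[for these tools, see][Chapters 2, 4 and 5]{Wainwright2019}.

There are at most $(d+1)p^{d+1}$ triples $(k,S,j)$. Take $u=(d+1)L+\log(d+1)$. For $C_1$ large enough, all deviations are at most $\omega/2$ with probability at least $1-\delta$. We also take $C_1$ large enough that rounding to the grid changes each $D_j$ by at most $\omega/2$. We work on this event.

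\paragraph{Part 2: Recovery.}
By \eqref{eq:msmall}, a large enough $C_{K,d}$ ensures
\begin{equation}
\label{eq:gap}
C_2\omega<\Delta/4.
\end{equation}
Let $S\subseteq N$ with $|S|\leq d$. If $S\supseteq\pa(k)$, then \eqref{eq:D} gives $D_0(\beta_S,\gamma_S)=0$ and $D_j(b',\gamma_S)\leq0$ for all $b'$. So the grid point nearest to $(\beta_S,\gamma_S)$ is a fit.

Conversely, every fit satisfies the hypotheses of Lemma~\ref{lem:separation}, as we see by taking $b'$ nearest to $\beta_S$. Then $\eta<\Delta$, which forces $S\supseteq\pa(k)$. The routine is thus correct at every true layer, and $\hat{\G}=\G$.

For $S=\pa(k)$, Lemma~\ref{lem:separation} also gives
\begin{equation}
\label{eq:errors}
\|g-\gamma_S\|_\infty\leq C_2\omega,\qquad\|b-\beta_S\|^2\leq C_2\omega.
\end{equation}
So no zero effect is declared. Under Assumption~\ref{asmp:effects} and \eqref{eq:gap}, a nonzero $\gamma_{jk}$ gives $g_j\geq\Delta-C_2\omega>C_2\omega$. Likewise, a nonzero $\beta_{jk}$ gives $|b_j|\geq\sqrt{\Delta}-\sqrt{C_2\omega}>\sqrt{C_2\omega}$. Hence both graphs are recovered.
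\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The affinity of two distributions is $\alpha:=\int\sqrt{dP_0\,dP_1}$. We use four standard properties \citep[see][Chapter 2]{Tsybakov2009}. Affinity multiplies over independent coordinates, and it does not decrease under marginalization. It also satisfies $\int\min\{dP_0,dP_1\}\geq\alpha^2/2$ and $\alpha^2\geq\exp\{-\mathrm{KL}(P_0\|P_1)\}$, where $\mathrm{KL}$ is the Kullback--Leibler divergence.

\begin{lemma}
\label{lem:blocks}
Suppose two models on $r\leq p$ nodes satisfy a given subset of our assumptions, have different targets, and give the full data set laws with affinity $\alpha$. If some estimator recovers the target on $p$ nodes under those assumptions, then $\lfloor p/r\rfloor\alpha^2\leq8\delta$.
\end{lemma}

\begin{proof}
Form $q:=\lfloor p/r\rfloor$ disjoint blocks, and leave the other nodes isolated. Give each block one of the two models by an independent fair coin. Disjoint unions preserve the assumptions. The posterior factorizes over blocks, so the best average probability of exact recovery is
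\[
\left(1-\tfrac12\int\min\{dP_0,dP_1\}\right)^q\leq e^{-q\alpha^2/4}.
\]
This probability must be at least $1-\delta\geq e^{-2\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use $r=2$. Since $\lfloor p/2\rfloor\geq p/3$ and $p/\delta\geq40$, Lemma~\ref{lem:blocks} implies
\begin{equation}
\label{eq:affinity}
-\log\alpha\geq\tfrac12\log\{p/(24\delta)\}\geq L/16.
\end{equation}

\paragraph{Part 1: Direction of an edge.}
Compare $1\to2$ with $2\to1$, each with $(\beta,\gamma)=(0,\Delta)$. Both models satisfy all three assumptions. Given the weight $w$, the covariance matrices of a row are
\[
\begin{pmatrix}1&w\\w&1+w^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+w^2&w\\w&1\end{pmatrix}.
\]
Both have determinant one, and their average has determinant $1+w^4/4$. The affinity for one row is therefore $(1+w^4/4)^{-1/2}\geq e^{-w^4/8}$. After marginalizing over $w$, the affinity for cluster $i$ is at least $\E e^{-yZ^4/8}$, where $y:=n_i\Delta^2$ and $Z\sim\N(0,1)$.

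Change the law of $Z$ to $\N(0,v)$ with $v:=(1+y)^{-1/2}$. Jensen's inequality gives
\[
-\log\E e^{-yZ^4/8}\leq\tfrac38yv^2+\tfrac12(v-1-\log v)\leq\tfrac58\log(1+y).
\]
Summing over clusters gives $-\log\alpha\leq\frac58\mathcal{I}$. By \eqref{eq:affinity}, recovery of either target requires $\mathcal{I}\geq L/10$.

\paragraph{Part 2: Presence of a fixed effect.}
Put $\beta^2:=\min\{\tau,1\}$ and $\gamma:=\beta^2/\tau$. Both lie in $[\Delta,1]$. On the edge $1\to2$, compare the parameters $(\beta,\gamma)$ and $(0,\beta^2+\gamma)$. Both models satisfy all three assumptions, and their fixed-effects graphs differ. The data have the same law given the edge weights, and
\[
\mathrm{KL}\{\N(\beta,\gamma)\,\|\,\N(0,\beta^2+\gamma)\}=\tfrac12\log(1+\tau).
\]
Hence $-\log\alpha\leq\frac m4\log(1+\tau)$, and \eqref{eq:affinity} gives $m\log(1+\tau)\geq L/4$. Together with Part 1, this gives $\mathcal{J}\geq L/10$.
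\end{proof}

\section{Proof of Corollary~\ref{cor:consistency}}
\label{app:consistency}

\begin{proof}
For $m\geq20$, use the routine of Section~\ref{sec:small} with $d=p-1$, $\delta=1/m$ and $K=K_m$. For each fixed $K$, we have $C_2\omega\to0$. So there is a nonrandom sequence $K_m\to\infty$, depending only on $p$, along which $C_2\omega\to0$. Form $(\hat{\B},\hat{\Gam})$ from the fits, setting undeclared effects to zero.

Any given model satisfies the three assumptions with fixed $\Delta,\tau>0$ once $K_m$ is large enough, and \eqref{eq:gap} holds eventually. By Appendix~\ref{app:small}, with probability at least $1-1/m$ both graphs are then correct and \eqref{eq:errors} holds at every node.
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}
\label{app:prop}

\begin{proof}
Both parts apply Lemma~\ref{lem:blocks} together with $\alpha^2\geq e^{-\mathrm{KL}}$.

\paragraph{Part 1: Dependence on the in-degree.}
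Put $a:=4\Delta$ and $h:=d-1$. Take $h$ sources, each with purely random edges into two further nodes $j$ and $k$. In the first model, all these edges have variance $2a$, and $j\to k$ is a fixed edge of weight $\sqrt{a}$. In the second, $k\to j$ is a fixed edge of weight $\sqrt{a}/(1+a)$, and the edges from the sources into $k$ and $j$ have variances
\[
g_k:=2a(1+a)+\frac ah,\qquad g_j:=\frac{2a-a/h}{1+a}.
\]
All edges have $\beta^2+\gamma\in[\Delta,20\Delta]$. Since $d\Delta\leq1/20$, both models satisfy Assumptions~\ref{asmp:graph} and \ref{asmp:variance}.

Condition on the source data $\mathbf{Z}\in\mathbb{R}^{n\times h}$ of one cluster, and put $\mathbf{V}:=\Id+2a\mathbf{Z}\mathbf{Z}^\top$. In the first model, $\mathbf{x}_j\sim\N(\mathbf{0},\mathbf{V})$ and $\mathbf{x}_k\mid\mathbf{x}_j\sim\N(\sqrt{a}\,\mathbf{x}_j,\mathbf{V})$. Equivalently,
\[
\mathbf{x}_k\sim\N\{\mathbf{0},(1+a)\mathbf{V}\},\qquad\mathbf{x}_j\mid\mathbf{x}_k\sim\N\left(\frac{\sqrt{a}}{1+a}\mathbf{x}_k,\frac{\mathbf{V}}{1+a}\right).
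\]
The second model has the same means, with covariances $\Id+g_k\mathbf{Z}\mathbf{Z}^\top$ and $\Id+g_j\mathbf{Z}\mathbf{Z}^\top$. With $\mathbf{F}:=\Id-\mathbf{Z}\mathbf{Z}^\top/h$, the two covariance differences are $a\mathbf{F}$ and $-a\mathbf{F}/(1+a)$.

For Gaussians with equal means and covariances $\boldsymbol{\Sigma}_0,\boldsymbol{\Sigma}_1$, the divergence is at most the symmetrized divergence, which is at most
\[
\tfrac12\|\boldsymbol{\Sigma}_0^{-1}\|_{\mathrm{op}}\|\boldsymbol{\Sigma}_1^{-1}\|_{\mathrm{op}}\|\boldsymbol{\Sigma}_0-\boldsymbol{\Sigma}_1\|_F^2.
\]
Each of the two factors thus contributes at most $a^2\|\mathbf{F}\|_F^2/2$. The divergence per cluster is at most
\[
a^2\,\E\|\mathbf{F}\|_F^2=\frac{16\Delta^2n(n+1)}{d-1}.
\]
Lemma~\ref{lem:blocks} with $r=d+1$ proves (a).

\paragraph{Part 2: Dependence on the variances.}
Take the path $1\to\cdots\to p-2$ with fixed weights equal to two, and let $p-1$ be a further source. Give node $p$ a purely random edge of variance one from $p-2$. Compare $\beta_{p-1,p}=0$ with $\beta_{p-1,p}=1$. Both models satisfy Assumption~\ref{asmp:graph}.

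The variable $x_{p-2}$ is Gaussian with standard deviation at least $2^{p-3}$. Bounding its density by its maximum, the divergence per cluster is
\[
\tfrac12\,\E\frac{x_{p-1}^2}{1+x_{p-2}^2}\leq\sqrt{\pi/8}\;2^{3-p}.
\]
Lemma~\ref{lem:blocks} with $r=p$ requires the total divergence to be at least $\log(5/2)>\sqrt{\pi/8}$. This proves (b).
\end{proof}

\end{document}
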